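\documentclass[runningheads]{llncs}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwInit}{Initialisation}
\DontPrintSemicolon
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Hardness of Agnostic DNF Learning with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gopalan, Kalai and Klivans asked in 2008 whether DNF formulas can be agnostically learned in polynomial time with membership queries under the uniform distribution.
We show that they cannot, assuming a pseudorandom generator of constant locality and polynomial stretch.
The result holds for monotone formulas and for arbitrary efficiently evaluable hypotheses.
Its proof constructs pseudorandom truth tables with small depth-three circuits, and thereby also rules out weak learning of depth-three circuits with queries in polynomial time.
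\end{abstract}

\section{Introduction}
\label{section:introduction}

A list of rules, any one of which suffices for a positive decision, is among the oldest models in machine learning.
Such a list is a formula in disjunctive normal form (DNF).
Real data seldom obey a short list of rules exactly, so one would like a learner that predicts about as well as the best short list, however imperfect that list may be.

Consider, for example, an engineer who wants to know which configurations of a system lead to failure.
She can run the system in any configuration she likes.
If a few rules account for every outcome, Jackson's algorithm \cite{jackson} lets her predict the outcome of a random configuration after polynomially much work.
Suppose, however, that the rules explain the outcomes only in part.
She then faces the question: ``Can I compete with the best rules when nothing is known about their exceptions?''

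Formally, a learner has query access to an arbitrary function $g:\bits^N\to\bits$.
The error of a hypothesis $h$ is $\err(h,g)=\Pr[h(x)\neq g(x)]$, where $x$ is uniform and $h$ may toss coins.
Given $s$ and $\varepsilon$, an \textit{agnostic learner} for DNF must output, with probability at least $2/3$, a circuit $h$ such that
\[
    \err(h,g)\leq \min_{\varphi}\err(\varphi,g)+\varepsilon,
\]
where $\varphi$ ranges over DNFs with at most $s$ terms.
Gopalan, Kalai and Klivans \cite{gkkopen} asked whether this is possible in time polynomial in $N$, $s$ and $1/\varepsilon$.

We answer the question in the negative, assuming that there is a pseudorandom generator of polynomial stretch in which each output bit depends on constantly many seed bits.
For every $\alpha>0$, no polynomial-time learner then achieves $\varepsilon=N^{-\alpha}$, even if it only has to compete with monotone DNFs of $N^\alpha$ terms.
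Some assumption is needed, since such a learner exists if $\mathsf{P}=\mathsf{NP}$.
The accuracy cannot be relaxed to inverse polylogarithmic, where a polynomial-time learner is known \cite{gheorghiu}.

The difficulty lies in reconciling \textit{locality} with \textit{security against queries}.
A small DNF can look up a secret bit only at an address that depends on few input variables.
A learner that chooses its inputs can then try to change one address while holding the others fixed.
We prevent this by adding check bits to the addresses, but each check bit may halve the correlation with a DNF.
Our main step is a cascade that reduces the check bits to an arbitrarily small fraction of the input length while keeping the rest of each address local.

After discussing earlier work (Section~\ref{section:relatedWork}), we construct the cascade and prove that its output is pseudorandom (Section~\ref{section:tables}), and then derive the consequences for learning and for natural proofs (Section~\ref{section:learning}).

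\section{Related Work}
\label{section:relatedWork}

Two lines of research bear on the problem: query learning under the uniform distribution, and cryptography in weak circuit classes.

Jackson \cite{jackson} learned DNFs in polynomial time when the labels are exactly those of a DNF.
Gopalan et al.\ \cite{gkktrees} gave a polynomial-time agnostic learner for decision trees, which together with Mansour's Fourier bounds \cite{mansour} handles DNFs in quasi-polynomial time.
The best current algorithm is due to Gheorghiu \cite{gheorghiu}.
For $s=N$, it runs in polynomial time at inverse-polylogarithmic accuracy and in time $N^{O(\log N/\log\log N)}$ at accuracy $1/N$.
That paper proves limitations of particular techniques and leaves polynomial time at accuracy $1/N$ open.

Earlier hardness results concern other settings.
Without queries, agnostic DNF learning contains the problem of learning short parities with noise, but queries solve that problem \cite{km}.
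The signature method of Angluin and Kharitonov \cite{ak} makes queries useless, but needs a distribution far from uniform.
Kharitonov \cite{kharitonov} allows both queries and the uniform distribution, for circuits of sufficiently large constant depth.

Generators of constant locality and polynomial stretch are a standard cryptographic assumption.
The main candidates come from Goldreich's function \cite{goldreich,applebaum}.
Such generators are used for secure computation \cite{ikos} and, with subexponential security, for obfuscation \cite{jls}.
Closest to our work, Applebaum and Raykov \cite{ar} and Daniely and Vardi \cite{dv} use assumptions on Goldreich's function to show that depth-three circuits are hard to learn from uniform random examples.
These depth-three results do not cover membership queries.
Oliveira et al.\ \cite{ost} view the output of a local generator as a truth table, as we do, and relate the complexity of its wiring to natural proofs \cite{rr}.

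A different route to pseudorandom functions of depth three would be to apply Valiant's depth reduction \cite{valiant} to an exponentially secure function of linear size and logarithmic depth; see \cite{bipsw} for a linear-size candidate.
We need only polynomial security, and any local generator of polynomial stretch will do.

Finally, several of our ingredients are classical.
Using the output of one generator as the seeds of many others goes back to Goldreich, Goldwasser and Micali \cite{ggm}.
Shrinking layers of check bits appear in the codes of Spielman \cite{spielman} and Luby et al.\ \cite{luby}.
The passage from a depth-three circuit to a correlated depth-two formula is the observation of Gopalan et al.\ \cite{gkkopen}, and restricting to inputs of fixed weight is a familiar way to remove negations.

\section{Pseudorandom Truth Tables}
\label{section:tables}

We construct a random function whose whole truth table looks uniform, although the function is constant on the cells of a coarse and simple partition of its domain.

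\subsection{Preliminaries}

Write $[k]$ for $\{1,\dotsc,k\}$.
We identify a Boolean function on a finite set with its table of values.
All strings and circuits below belong to sequences indexed by a parameter that tends to infinity.
These sequences need not be uniformly computable.

\begin{definition}[Pseudorandomness]
    A random string of length polynomial in $m$ is pseudorandom if, for every constant $c$ and all sufficiently large $m$, no circuit of size $m^c$ distinguishes it from a uniform string with advantage greater than $m^{-c}$.
\end{definition}

Replacing $m$ by a polynomially related parameter does not change this notion.
Neither does allowing the circuit to toss coins, since the best outcome of the coins can be fixed.

\begin{lemma}[Closure]\label{lemma:closure}
    Let $X$ be pseudorandom, and let $U$ be uniform of the same length.
    \begin{enumerate}
        \item The concatenation of polynomially many independent copies of $X$ is pseudorandom.
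        \item If $\Gamma$ is a polynomial-size circuit and $\Gamma(U)$ is pseudorandom, then so is $\Gamma(X)$.
        In particular, coordinates of $X$ may be deleted, reordered, or replaced by fresh random bits.
    \end{enumerate}
\end{lemma}

\begin{proof}
    \begin{enumerate}
        \item Replace the copies by uniform strings one at a time.
        A distinguisher for $r$ copies retains a $1/r$ fraction of its advantage at some step.
        Fixing the other strings at that step gives a distinguisher for $X$.
        \item A circuit distinguishing $\Gamma(X)$ from $\Gamma(U)$, composed with $\Gamma$, distinguishes $X$ from $U$.
        The triangle inequality finishes the proof. \qed
    \end{enumerate}
\end{proof}

\begin{definition}[Local Generator]\label{definition:generator}
    A local generator is a sequence of maps $G_m:\bits^m\to\bits^{\lceil m^{1+\tau}\rceil}$ such that every output bit depends on at most $d$ input bits, and the output on a uniform seed is pseudorandom.
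    Here $\tau>0$ and $d$ are constants.
\end{definition}

\noindent
\textbf{Assumption.} A local generator exists.

\medskip
This assumption is in force for the rest of the paper, and we make no other.
We first put the generator into a convenient form.

\begin{lemma}[Normal Form]\label{lemma:normalForm}
    Fix an integer $t\geq 2$, and then any sufficiently large integer $k>t$.
    For all sufficiently large $m$ there are a predicate $P:\bits^k\to\bits$ and a set $E\subseteq[m]^k$ of tuples, each with distinct entries, such that $|E|\geq m^{t+1}/2^{2^k}$ and
    \[
        \bigl(P(y_{e_1},\dotsc,y_{e_k})\bigr)_{e\in E}
    \]
    is pseudorandom for uniform $y\in\bits^m$.
\end{lemma}

\begin{proof}
    Compose $j$ members of the sequence $G$, where $(1+\tau)^j\geq t+1$.
    The result has at least $m^{t+1}$ output bits, each depending on at most $d^j$ seed bits, and is pseudorandom by Lemma~\ref{lemma:closure}.
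    Let $k\geq d^j$.
    By adding unused arguments, describe each output bit by a predicate on $k$ bits and a tuple of $k$ distinct positions.
    Keep only the outputs that use the most frequent of the $2^{2^k}$ predicates.
    For large $m$ no two of them have the same tuple, since comparing two identical outputs would give advantage $1/2$. \qed
\end{proof}

The generator is secure only on the tuples of $E$.
To handle all tuples, we cover them by relabelled copies of $E$ and record which copy is in use.

\begin{definition}[Check Map]
    Let $(P_r,E_r)$ be given by Lemma~\ref{lemma:normalForm} for $m=k2^r$.
    For $z=(z_1,\dotsc,z_k)\in(\bits^r)^k$, put $e(z)=((1,z_1),\dotsc,(k,z_k))$.
    A map
    \[
        H_r:(\bits^r)^k\to\bits^{(k-t)r}
    \]
    is a check map if for every $u\in\bits^{(k-t)r}$ there is a bijection $\pi_u:[m]\to[k]\times\bits^r$ such that $H_r(z)=u$ implies $e(z)\in\pi_u(E_r)$.
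    Bijections act on tuples entry by entry.
\end{definition}

\begin{lemma}[Covering]\label{lemma:covering}
    A check map exists for every sufficiently large $r$.
\end{lemma}

\begin{proof}
    Let $q=2^r$, and choose the $q^{k-t}$ bijections $\pi_u$ independently and uniformly.
    For fixed $z$ and $u$, the tuple $\pi_u^{-1}(e(z))$ is uniform among tuples with distinct entries.
    It therefore lies in $E_r$ with probability at least
    \[
        |E_r|/m^k\geq c\,q^{t+1-k},\qquad\text{where } c=k^{-k}2^{-2^k}.
    \]
    The probability that some $z$ is covered by no $u$ is at most $q^k\exp(-cq)$, which is less than $1$ for large $q$.
    Fix bijections covering every $z$, and let $H_r(z)$ be the first $u$ that covers $z$. \qed
\end{proof}

From now on we fix one check map for each large $r$.

\begin{lemma}[Expansion]\label{lemma:expansion}
    Let $V$ be a set of size polynomial in $2^r$, and let $T$ be a uniformly random Boolean table on $[k]\times\bits^r\times\bits^{(k-t)r}\times V$.
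    Then the table on $(\bits^r)^k\times V$ given by
    \[
        R(z,v)=P_r\bigl(T(1,z_1,H_r(z),v),\dotsc,T(k,z_k,H_r(z),v)\bigr)
    \]
    is pseudorandom with parameter $2^r$.
\end{lemma}

\begin{proof}
    For each pair $(u,v)$, define a seed $y^{u,v}\in\bits^m$ by $y^{u,v}_i=T(\pi_u(i),u,v)$.
    These seeds are uniform and independent.
    If $H_r(z)=u$, then $e=\pi_u^{-1}(e(z))$ belongs to $E_r$, and $R(z,v)$ is the output indexed by $e$ on the seed $y^{u,v}$.
    Distinct pairs $(z,v)$ give distinct triples $(e,u,v)$.
    Hence $R$ is obtained from polynomially many independent outputs of the generator by deleting and reordering coordinates, and Lemma~\ref{lemma:closure} applies. \qed
\end{proof}

In other words, one lookup at $z$ can be replaced by $k$ lookups, each of which needs only one piece of $z$ and the shorter string $H_r(z)$.

\subsection{Cascaded Table Expansion}

One expansion leaves a $1-t/k$ fraction of the input length as check bits, which is too much.
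However, $T$ is itself a uniform table, so the check bits in its addresses can be treated as new input.
We therefore
\begin{enumerate}
    \item split the input into blocks, and expand each group of $k$ blocks,
    \item group the resulting check strings $k$ at a time and expand again, each whole check string now serving as one piece,
    \item continue until the remaining check strings are short.
\end{enumerate}
Each round makes a lookup depend on a further $1/k$ fraction of the input, but removes a $t/k$ fraction of the check bits.
For large $t$ the second effect outpaces the first.

Fix $0<\delta<1/2$.
Let $t=\lceil(2/\delta)\ln(1/\delta)\rceil$, take $k\geq 1/\delta$ large enough for Lemma~\ref{lemma:normalForm}, and put
\[
    D=\lfloor\delta k\rfloor,\qquad b=k^{D+1}.
\]
These are constants, and $\delta k/2\leq D\leq\delta k$.
An input $x\in\bits^n$ consists of $b$ \textit{blocks} of $\ell$ bits each, so $n=b\ell$.
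We let $\ell$ tend to infinity.

\begin{definition}[Cylinder]
    A set $Y\subseteq\bits^n$ is a cylinder if membership in $Y$ depends only on a fixed collection of at most $\delta b$ blocks.
\end{definition}

\begin{definition}[Labels]
    Take a forest of $k$ complete $k$-ary trees of height $D$, whose $b$ leaves are the blocks.
    The label $\lambda_a(x)$ of a leaf $a$ is the corresponding block of $x$.
    If $a$ has children $c_1,\dotsc,c_k$ with labels of length $r$, then
    \[
        \lambda_a(x)=H_r\bigl(\lambda_{c_1}(x),\dotsc,\lambda_{c_k}(x)\bigr).
    \]
\end{definition}

A label at height $h$ has $(k-t)^h\ell$ bits and depends only on the blocks below its node.
List the internal nodes as $a_1,\dotsc,a_I$ in order of non-decreasing height, and let $r_j$ be the label length of the children of $a_j$.
The number $I$ is a constant.

\begin{definition}[Frontier and Address]
    The frontier $F_0$ is the set of leaves, and $F_j$ is obtained from $F_{j-1}$ by replacing the children of $a_j$ with $a_j$.
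    An address of stage $j$ consists of
    \begin{enumerate}
        \item a record in $[k]\times\bits^{r_p}$ for each $1\leq p\leq j$, and
        \item an arbitrary string for each $a\in F_j$, of the same length as the label of $a$.
    \end{enumerate}
\end{definition}

Thus the addresses of stage $0$ are the inputs, and $F_I$ is the set of roots.
We write an address of stage $j-1$ as $(z,v)$, where $z$ lists the strings at the children of $a_j$ and $v$ is everything else.
The addresses of stage $j$ are then exactly the tuples $(i,y,u,v)$, where $(i,y)$ is the new record and $u$ is the string at $a_j$.
In Algorithm~\ref{alg:cte}, $T_j$ is a Boolean table on the addresses of stage $j$.

\begin{algorithm}[h!]
\caption{(CTE) Cascaded Table Expansion}\label{alg:cte}
\KwInit{$T_I$ is filled with independent uniform bits}
\For{$j=I,I-1,\dotsc,1$}{
    \ForEach{address $(z,v)$ of stage $j-1$}{
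        $u\gets H_{r_j}(z)$\;
        $T_{j-1}(z,v)\gets P_{r_j}\bigl(T_j(1,z_1,u,v),\dotsc,T_j(k,z_k,u,v)\bigr)$\label{line:expand}\;
    }
}
\Return{$f=T_0$}
\end{algorithm}

\begin{figure}[h!]
    \centering
    \begin{tikzpicture}[x=9mm,y=9mm]
        \foreach \i in {0,1,2,5,6}
            \node[draw,fill=gray!50,minimum size=4mm] (l\i) at (\i,0) {};
        \foreach \i in {3,4,7,8}
            \node[draw,minimum size=4mm] (l\i) at (\i,0) {};
        \foreach \i in {1,4,7}
            \node[draw,circle] (m\i) at (\i,1) {};
        \node[draw,circle] (r) at (4,2) {};
        \draw (r)--(m4) (r)--(m7) (m1)--(l0) (m1)--(l2)
              (m4)--(l3) (m4)--(l4) (m7)--(l7) (m7)--(l8);
        \draw[ultra thick] (r)--(m1) (m1)--(l1) (m4)--(l5) (m7)--(l6);
    \end{tikzpicture}
    \caption{
        One tree of the forest, drawn schematically with $k=3$ and $D=2$.
        A lookup in $T_I$ selects one child of every internal node (bold edges) and records its label.
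        The records depend only on the shaded blocks.
        In the construction, $k$ is much larger than $D$.
    }
    \label{figure:forest}
\end{figure}

\begin{proposition}\label{proposition:cte}
    Let $K=k^I+k$.
    For large $\ell$, the function $f:\bits^n\to\bits$ returned by Algorithm~\ref{alg:cte} has two properties.
    \begin{enumerate}
        \item Its truth table is pseudorandom with parameter $2^n$.
        \item For every choice of $T_I$, the cube can be partitioned into at most $2^{\delta n+K}$ cells such that $f$ is constant on each cell and each cell is an intersection of $K$ cylinders.
    \end{enumerate}
\end{proposition}

\begin{proof}
    \begin{enumerate}
        \item Passing from stage $j-1$ to stage $j$ multiplies the number of addresses by $k2^{(1-t)r_j}$, which is at most $1$ for large $\ell$.
        Every table therefore has at most $2^n$ entries.
        Since $n/b\leq r_j\leq n$, the parameters $2^{r_j}$ and $2^n$ are polynomially related.

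        Let $\Gamma_j$ be the map taking $T_j$ to $T_{j-1}$.
        Each of its output bits is a fixed predicate of $k$ fixed input bits, so it has a circuit of size $O(2^n)$.
        By Lemma~\ref{lemma:expansion}, it takes a uniform table to a pseudorandom one.
        By Lemma~\ref{lemma:closure}, it also takes a pseudorandom table to a pseudorandom one.
        Applying this $I$ times, a constant number, proves the claim.

        \item For $\sigma\in[k]^j$, define an address $A_\sigma(x)$ of stage $j$ as follows.
        Its $p$-th record is $(\sigma_p,\lambda_c(x))$, where $c$ is the $\sigma_p$-th child of $a_p$.
        Its string at $a\in F_j$ is $\lambda_a(x)$.
        For the empty sequence this address is $x$.
        By line~\ref{line:expand} and the definition of labels, every $\sigma\in[k]^{j-1}$ satisfies
        \[
            T_{j-1}(A_\sigma(x))=P_{r_j}\bigl(T_j(A_{(\sigma,1)}(x)),\dotsc,T_j(A_{(\sigma,k)}(x))\bigr).
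        \]
        By induction, $f(x)$ is a fixed function of the $k^I$ bits $T_I(A_\sigma(x))$, $\sigma\in[k]^I$.

        Put two inputs in the same cell if they agree on these bits and on all root labels.
        Then $f$ is constant on each cell.
        The total length of the root labels is
        \[
            k(k-t)^D\ell=(1-t/k)^Dn\leq\exp(-t\delta/2)\,n\leq\delta n,
        \]
        so there are at most $2^{\delta n+K}$ cells.

        Consider the cell with root labels $\rho=(\rho_a)_{a\in F_I}$ and bits $(\beta_\sigma)_{\sigma\in[k]^I}$.
        Let $A^\rho_\sigma(x)$ be $A_\sigma(x)$ with the strings at the roots replaced by the constants $\rho_a$.
        The cell is defined by the $K$ conditions
        \[
            \lambda_a(x)=\rho_a\quad(a\in F_I),\qquad
            T_I(A^\rho_\sigma(x))=\beta_\sigma\quad(\sigma\in[k]^I).
        \]
        A condition of the first kind depends on $b/k\leq\delta b$ blocks.
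        One of the second kind depends only on the blocks below the children selected by $\sigma$ (Figure~\ref{figure:forest}).
        For each height $1\leq h\leq D$, the subtrees rooted at height $h$ partition the blocks, and the selected children of their roots cover $b/k$ blocks in total.
        The condition thus depends on at most $Db/k\leq\delta b$ blocks. \qed
    \end{enumerate}
\end{proof}

\section{Hardness of Learning}
\label{section:learning}

We now turn the cells of Proposition~\ref{proposition:cte} into small formulas.
A learner would use these formulas to compress a pseudorandom table, which is impossible.
The size of a circuit is its number of gates, and both constant functions count as monotone DNFs.

\begin{lemma}[Depth Three]\label{lemma:depthThree}
    Every $f$ returned by Algorithm~\ref{alg:cte} has an OR--AND--OR circuit of size $O(2^{2\delta n})$.
\end{lemma}

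\begin{proof}
    A cylinder depends on at most $\delta n$ variables, so it is a conjunction of at most $2^{\delta n}$ clauses.
    A cell is therefore a conjunction of at most $K2^{\delta n}$ clauses.
    Take the disjunction of the cells on which $f=1$. \qed
\end{proof}

\begin{definition}[Balanced Inputs]
    An assignment to a collection of blocks is balanced if each of these blocks has exactly $\lfloor\ell/2\rfloor$ ones.
    Let $Z\subseteq\bits^n$ be the set of balanced inputs.
    Let $\tilde f$ agree with $f$ on $Z$ and take fresh independent uniform values elsewhere.
\end{definition}

The set $Z$ has measure at least $(\ell+1)^{-b}$, and $\tilde f$ is pseudorandom by Lemma~\ref{lemma:closure}.

\begin{lemma}[Correlation]\label{lemma:correlation}
    Let $\eta=2^{-\delta n-K-4}(\ell+1)^{-b}$.
    With probability $1-o(1)$, some monotone DNF $\varphi$ with at most $K2^{\delta n}$ terms satisfies $\err(\varphi,\tilde f)\leq 1/2-\eta$.
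\end{lemma}

\begin{proof}
    Fix $T_I$, and with it $f$ and its cells.
    Let $Y$ be a cylinder depending on a collection $J$ of blocks.
    For each balanced assignment $y$ to $J$ that violates $Y$, form the conjunction of the variables set to $1$ by $y$.
    An input in $Z$ satisfies this term exactly when it equals $y$ on $J$, because the two assignments have the same weight.
    Collecting these terms over the cylinders of a cell $C$ gives a monotone DNF $\varphi_C$ with at most $K2^{\delta n}$ terms.
    On $Z$, it is the indicator of the complement of $C$.

    Put $\gamma=2^{-\delta n-K}$ and $p=\Pr[f(x)=0\mid x\in Z]$.
    If $p<1/4$, the constant $1$ has error less than $1/4$ conditional on $Z$.
    Otherwise some cell $C$ on which $f=0$ has conditional measure at least $\gamma/4$.
    Then $\varphi_C$ has conditional error at most $p-\gamma/4$, while the constant $0$ has conditional error $1-p$.
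    In either case we obtain a formula $\varphi$ with conditional error at most $1/2-\gamma/8$.

    This formula does not depend on the values of $\tilde f$ outside $Z$.
    Over the choice of those values, $\err(\varphi,\tilde f)$ has mean at most $1/2-(\ell+1)^{-b}\gamma/8=1/2-2\eta$.
    By Hoeffding's inequality, it exceeds its mean by $\eta$ with probability at most $\exp(-2\eta^22^n)$.
    This is $o(1)$ because $\delta<1/2$. \qed
\end{proof}

\begin{lemma}[Incompressibility]\label{lemma:incompressibility}
    Let $g:\bits^n\to\bits$ be pseudorandom with parameter $2^n$.
    Suppose that a randomised algorithm receives the table of $g$, runs in time $2^{O(n)}$, and outputs a possibly randomised circuit $h$ described by at most $2^{n/2}$ bits.
    Then $\err(h,g)\leq 1/2-2^{-n/8}$ holds with probability $o(1)$.
\end{lemma}

\begin{proof}
    Put $\theta=2^{-n/8}$, and consider the following test on a table.
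    Draw an independent string of $2^{n/2}$ coins for each input $x$.
    Run the algorithm, evaluate its output at every $x$ with the coins of $x$, and accept if it disagrees with the table on at most a $1/2-\theta/2$ fraction of the inputs.
    The test has a randomised circuit of size $2^{O(n)}$.

    Suppose first that the table is uniform.
    Once the evaluation coins are fixed, the disagreements of any fixed circuit are independent fair bits.
    Hoeffding's inequality and a union bound over all descriptions bound the acceptance probability by
    \[
        2^{2^{n/2}+1}\exp(-\theta^22^n/2)=2^{2^{n/2}+1}\exp(-2^{3n/4}/2)=o(1).
    \]
    The test therefore accepts $g$ with probability $o(1)$ as well.
    On the other hand, for any $g$ and $h$ with $\err(h,g)\leq 1/2-\theta$, Hoeffding's inequality over the evaluation coins shows that the test accepts with probability at least $1-\exp(-\theta^22^n/2)$.
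    The claim follows. \qed
\end{proof}

\begin{theorem}\label{theorem:main}
    Assume that a local generator exists, and let $0<\alpha\leq 1$.
    \begin{enumerate}
        \item No polynomial-time algorithm with membership queries agnostically learns monotone DNFs with $N$ variables and at most $N^\alpha$ terms to excess error $N^{-\alpha}$ under the uniform distribution.
        In particular, DNFs cannot be agnostically learned in time polynomial in $N$, $s$ and $1/\varepsilon$.
        \item No polynomial-time algorithm with membership queries learns depth-three circuits with $N$ variables and size at most $N^\alpha$ to error $1/2-1/\mathrm{poly}(N)$ under the uniform distribution, even when the labels are exactly those of such a circuit.
        \item Suppose that a property of $n$-variable truth tables is decided by circuits of size $2^{O(n)}$ and holds for at least a $2^{-O(n)}$ fraction of all tables.
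        Then, for infinitely many $n$, it holds for a function with a depth-three circuit of size at most $2^{\alpha n}$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    For the first two items, suppose that a learner exists.
    Choose a constant $c\geq 1$ such that it runs in time $N^c$ and, in item~2, has advantage at least $N^{-c}$.
    Apply Algorithm~\ref{alg:cte} with $\delta=\alpha/(40c)$, and put $N=\lceil 2^{n/(10c)}\rceil$.
    For large $n$,
    \[
        n\leq N,\qquad N^c\leq 2^{n/8},\qquad 2^{2\delta n}\leq N^{\alpha/2}.
    \]
    Regard a function of $n$ variables as a function of $N$ variables that ignores the last $N-n$.
    Its table of $2^n$ values suffices to answer all queries and to supply uniform examples.
    We stop the learner after $N^c$ steps, so its hypothesis is described by at most $N^c$ bits.
    Treating the last $N-n$ inputs as coins turns the hypothesis into a randomised circuit on $n$ variables with the same error, described by at most $2^{n/2}$ bits.
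    \begin{enumerate}
        \item Run the learner on $\tilde f$.
        For large $n$ we have $K2^{\delta n}\leq N^\alpha$ and $\eta\geq 2N^{-\alpha}$.
        By Lemma~\ref{lemma:correlation}, with probability at least $2/3-o(1)$ the hypothesis has error at most
        \[
            1/2-\eta+N^{-\alpha}\leq 1/2-N^{-\alpha}\leq 1/2-2^{-n/8}.
        \]
        This contradicts Lemma~\ref{lemma:incompressibility}.
        A learner that competes with all $s$-term DNFs also competes with the monotone ones, which gives the second sentence.

        \item Run the learner on $f$.
        By Lemma~\ref{lemma:depthThree}, $f$ has a depth-three circuit of size at most $N^\alpha$ for large $n$.
        With probability at least $2/3$ the hypothesis has error at most $1/2-N^{-c}\leq 1/2-2^{-n/8}$, again contradicting Lemma~\ref{lemma:incompressibility}.

        \item Apply Algorithm~\ref{alg:cte} with $\delta=\alpha/3$ instead.
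        For every large multiple $n$ of $b$, all its outputs have depth-three circuits of size at most $2^{\alpha n}$.
        If the property held for none of them, it would distinguish $f$ from a uniform table with advantage at least $2^{-O(n)}$.
        For large $n$ this contradicts Proposition~\ref{proposition:cte}. \qed
    \end{enumerate}
\end{proof}

Item~3 says that, under our assumption, no natural proof in the sense of Razborov and Rudich \cite{rr} gives a $2^{\Omega(n)}$ lower bound for depth-three circuits.
Item~1 passes to every representation that simulates DNFs with polynomial overhead, including regular expressions and nondeterministic finite automata.

\section{Conclusion}
\label{section:conclusion}

Assuming a local generator of polynomial stretch, we have shown that DNFs cannot be agnostically learned in polynomial time with queries under the uniform distribution, which answers the question of Gopalan, Kalai and Klivans.
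Under the same assumption, Jackson's algorithm has no polynomial-time extension from depth two to depth three.

Both results rest on one construction.
A local generator replaces a table lookup by lookups that need one piece of the address and a check string.
Repeating this along a forest shortens the check strings much faster than it enlarges the part of the input that a lookup reads.

Our lower bounds exclude every polynomial, but do not match the upper bound $N^{O(\log N/\log\log N)}$ of \cite{gheorghiu}.
Determining the right exponent remains open, as does locating the accuracy, between inverse polylogarithmic and inverse polynomial, at which agnostic learning becomes hard.

\begin{thebibliography}{99}

\bibitem{ak}
Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. \textbf{50}(2) (1995)

\bibitem{applebaum}
Applebaum, B.: Pseudorandom generators with long stretch and low locality from random local one-way functions. SIAM J. Comput. \textbf{42}(5) (2013)

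\bibitem{ar}
Applebaum, B., Raykov, P.: Fast pseudorandom functions based on expander graphs. In: TCC (2016)

\bibitem{bipsw}
Boneh, D., Ishai, Y., Passel\`egue, A., Sahai, A., Wu, D.J.: Exploring crypto dark matter: New simple PRF candidates and their applications. In: TCC (2018)

\bibitem{dv}
Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT (2021)

\bibitem{gheorghiu}
Gheorghiu, A.: Efficient agnostic learning of DNFs with queries. arXiv:2612.45248

\bibitem{goldreich}
Goldreich, O.: Candidate one-way functions based on expander graphs. ECCC TR00-090 (2000)

\bibitem{ggm}
Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM \textbf{33}(4) (1986)

\bibitem{gkktrees}
Gopalan, P., Kalai, A.T., Klivans, A.R.: Agnostically learning decision trees. In: STOC (2008)

\bibitem{gkkopen}
Gopalan, P., Kalai, A.T., Klivans, A.R.: A query algorithm for agnostically learning DNF? In: COLT, open problem (2008)

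\bibitem{ikos}
Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography with constant computational overhead. In: STOC (2008)

\bibitem{jackson}
Jackson, J.C.: An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. J. Comput. Syst. Sci. \textbf{55}(3) (1997)

\bibitem{jls}
Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from well-founded assumptions. In: STOC (2021)

\bibitem{kharitonov}
Kharitonov, M.: Cryptographic hardness of distribution-specific learning. In: STOC (1993)

\bibitem{km}
Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM J. Comput. \textbf{22}(6) (1993)

\bibitem{luby}
Luby, M.G., Mitzenmacher, M., Shokrollahi, M.A., Spielman, D.A.: Efficient erasure correcting codes. IEEE Trans. Inf. Theory \textbf{47}(2) (2001)

\bibitem{mansour}
Mansour, Y.: An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. J. Comput. Syst. Sci. \textbf{50}(3) (1995)

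\bibitem{ost}
Oliveira, I.C., Santhanam, R., Tell, R.: Expander-based cryptography meets natural proofs. In: ITCS (2019)

\bibitem{rr}
Razborov, A.A., Rudich, S.: Natural proofs. J. Comput. Syst. Sci. \textbf{55}(1) (1997)

\bibitem{spielman}
Spielman, D.A.: Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory \textbf{42}(6) (1996)

\bibitem{valiant}
Valiant, L.G.: Graph-theoretic arguments in low-level complexity. In: MFCS (1977)

\end{thebibliography}

\end{document}
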